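\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\ }

\title{Aggregating Elo Ratings: A Stable Axiomatization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Seven (2026) showed that normalization, recursive consistency, and a marginal condition on Elo odds single out one rule for combining several Elo ratings, provided the rule is continuous in the weights and smooth and increasing in the ratings. We prove a quantitative form of this theorem. It assumes regularity only of the rule for two unit weights, where the marginal condition needs it. Keep normalization exact, and let recursion fail by $\eps$ rating points and the marginal condition by $\delta$ points, where $2\eps+\delta<400\log_{10}2$. Then the rule is within $O(\eps+\delta)$ of Seven's formula evaluated on a recalibrated rating scale, uniformly in the number of coordinates, the weights, and the ratings. Its distance from the formula itself is at most $(2\eps+\delta)\log_2(1/w_{\min})+O(\eps+\delta)$, where $w_{\min}$ is the smallest normalized weight. For $\delta=0$, both the coefficient $2\eps$ and the threshold on $\eps$ are optimal. In general the optimal coefficient has order $(\eps+\delta)/\log(2+\delta/\eps)$. The case $\eps=\delta=0$ gives the original theorem under weaker hypotheses.
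\end{abstract}

\section{Introduction}\label{sec:intro}

A player who is rated in several formats is often to be ranked by one number. For ratings $R=(R_1,\ldots,R_n)$, positive weights $\lambda$, and shares $w_i=\lambda_i/\sum_j\lambda_j$, \citet{Seven2026} proposed the combined rating
\[
L_\lambda(R)=400\log_{10}\Bigl(\sum_{i=1}^n w_i10^{R_i/400}\Bigr).
\]
He characterized it by three conditions. \emph{Normalization} fixes the value of constant profiles. \emph{Recursive consistency} allows coordinates to be combined in groups. \emph{Marginal consistency} ties the relative influence of two equally weighted coordinates to their Elo odds. His theorem also assumes that the rule is continuous in weights and ratings, and continuously differentiable in the ratings with positive partial derivatives.

The second and third conditions are exact identities. A designer may be willing to let the order of grouping matter by a point or two, and may accept the Elo odds only as a guide to marginal influence. The characterization then says nothing. Nor is it clear that a small tolerance is harmless, since the proof applies recursion arbitrarily many times and ends with a limit in the weights.

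This paper determines what remains of the theorem. We keep normalization, allow an error of $\eps$ points in recursion and $\delta$ points in the marginal condition, and drop all regularity except for the single function that appears in the marginal condition. Theorem~\ref{thm:main} shows that if $2\eps+\delta<400\log_{10}2\approx120.4$, then every such rule $C$ satisfies
\[
C_\lambda(R)=v\bigl(L_\lambda(v^{-1}(R_1),\ldots,v^{-1}(R_n))\bigr)+O(\eps+\delta)
\]
for one recalibration $v$ of the rating scale, whose slope differs from one by at most $(2\eps+\delta)/(400\log_{10}2)$. The implied constant is absolute. It follows that, up to the same error, $C$ lies between two explicit power means of Elo strengths, and that
\[
|C_\lambda(R)-L_\lambda(R)|\le(2\eps+\delta)\log_2(1/w_{\min})+O(\eps+\delta).
\]
Thus errors can accumulate, but only through a distortion of the scale.

Two further results show how precise this is. Theorem~\ref{thm:two} lowers the coefficient of the logarithm to order $(\eps+\delta)/\log(2+\delta/\eps)$. Theorem~\ref{thm:sharp} shows that this order is optimal, and that for $\delta=0$ the coefficient $2\eps$ and the two power means are exactly optimal, even among rules with all of Seven's regularity. It also shows that the representation fails at $\eps=200\log_{10}2$. We do not compute the absolute constant in the $O(\eps+\delta)$ term.

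Three lines of earlier work are relevant. The first is the characterization of quasi-arithmetic means by \citet{Kolmogorov1930}, \citet{Nagumo1930}, and \citet{deFinetti1931}. We borrow their device of measuring every input against mixtures of two fixed values. Continuity has recently been removed from such characterizations by \citet{BKS2021}, \citet{KissShulman2026}, and \citet{KissOkamura2026}. Those results allow an arbitrary generator, which we do not. They require exact identities and strict monotonicity of every operation involved, and we require neither. Our substitute for monotonicity is the positivity of Elo strengths, in the spirit of the classical use of one-sided bounds for Jensen's inequality \citep{BernsteinDoetsch1915}.

The second is stability theory. Logarithmic growth in the dimension is familiar for approximately convex functions \citep{HyersUlam1952,DHR1999}. \citet{ChambersEchenique2025} derive approximate representations from approximate decision-theoretic axioms. Their results for lotteries assume continuity and have errors that grow with the number of prizes. The third is Banach space theory, where grouping identities that hold up to a constant have been studied for norms \citep{Zippin1966,BBS2002}. The rules considered here need not be homogeneous, convex, or monotone on the strength scale.

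Section~\ref{sec:setup} states the axioms and their first consequences, and Section~\ref{sec:char} proves the main theorem. Section~\ref{sec:prop} separates the effects of the two tolerances. Section~\ref{sec:comp} constructs the extremal rules. Section~\ref{sec:app} gives explicit numbers for three chess formats. Appendix~\ref{app:norm} explains why normalization is kept exact.

\section{The setup}\label{sec:setup}

Let $q(r)=10^{r/400}$ denote the strength of rating $r$, so that the Elo odds of $x$ against $y$ are $q(x-y)$ \citep{Elo1978}. Strength doubles every
\[
\Delta=400\log_{10}2
\]
points. A \emph{rule} is a family of functions $C_\lambda:\R^n\to\R$, indexed by all $n\ge1$ and $\lambda\in(0,\infty)^n$. Put $\bar\lambda=\sum_i\lambda_i$, $w_i=\lambda_i/\bar\lambda$, and $w_{\min}=\min_iw_i$. For a set $I$ of coordinates, $\lambda_I$ and $R_I$ are the subvectors in their original order. Functions of one variable act on vectors coordinatewise.

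For $p>0$, the power-mean rule is
\[
L^p_\lambda(R)=\frac1p\,q^{-1}\Bigl(\sum_iw_iq(R_i)^p\Bigr).
\]
Thus $L^1=L$, and we set $L^\infty_\lambda(R)=\max_iR_i$. These rules are nondecreasing and commute with adding a constant to all ratings. The difference $L^p-L$ has the sign of $p-1$, and
\begin{equation}\label{eq:power}
|L^p_\lambda(R)-L_\lambda(R)|
\le\Bigl|1-\frac1p\Bigr|\bigl(\max_iR_i-L_\lambda(R)\bigr)
\le\Bigl|1-\frac1p\Bigr|\,\Delta\log_2\frac1{w_{\min}}.
\end{equation}
Indeed, the numbers $y_i=q(R_i-L_\lambda(R))$ satisfy $\sum_iw_iy_i=1$. So $Y=\max_iy_i\le1/w_{\min}$, and $\sum_iw_iy_i^p$ lies between $1$ and $Y^{p-1}$. The last bound in \eqref{eq:power} is approached when a coordinate of least weight tends to $+\infty$.

\subsection{Axioms}

Fix tolerances $\eps,\delta\ge0$, measured in rating points. For $\eps=\delta=0$ the following are the three substantive axioms of \citet{Seven2026}.

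\begin{assumption}[Normalization]\label{a:norm}
$C_\lambda(r\one)=r$ for all $\lambda$ and $r$.
\end{assumption}

\begin{assumption}[Approximate recursion]\label{a:rec}
For all $\lambda$ and $R$ and every ordered partition $(I_1,\ldots,I_m)$ of the coordinates into nonempty blocks,
\begin{equation}\label{eq:rec}
\Bigl|C_\lambda(R)-C_{(\bar\lambda_{I_1},\ldots,\bar\lambda_{I_m})}\bigl(C_{\lambda_{I_1}}(R_{I_1}),\ldots,C_{\lambda_{I_m}}(R_{I_m})\bigr)\Bigr|\le\eps .
\end{equation}
\end{assumption}

We call a rule \emph{recursive} if \eqref{eq:rec} holds with $\eps=0$. Every $L^p$ is recursive.

\begin{assumption}[Approximate marginal consistency]\label{a:marg}
The function $C_{(1,1)}$ is differentiable with positive partial derivatives, and for all $x,y$,
\[
\Bigl|400\log_{10}\frac{\partial_xC_{(1,1)}(x,y)}{\partial_yC_{(1,1)}(x,y)}-(x-y)\Bigr|\le\delta .
\]
\end{assumption}

Call a rule \emph{regular} if, in each dimension, it is jointly continuous in $(\lambda,R)$ and continuously differentiable in $R$ with positive partial derivatives. This is Seven's remaining assumption, and we do not impose it. For $\lambda\ne(1,1)$, the function $C_\lambda$ is not even assumed to be measurable or to lie between its smallest and largest inputs.

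\subsection{Immediate consequences of approximate recursion}

In this subsection Assumptions~\ref{a:norm}--\ref{a:marg} hold with $2\eps+\delta<\Delta$, and $\eta=\eps+\delta$. In all lemmas and proofs we measure ratings in units of $400/\ln10$ points. Then $q(r)=e^r$ and $\eta<\Delta=\ln2$. The notation $x=e^{\pm c}y$ means $|\ln(x/y)|\le c$, and all constants in $O(\cdot)$ are absolute.

It is convenient to work with strengths. For vectors $x$ with positive entries, let
\[
S_\lambda(x)=\exp C_\lambda(\ln x),\qquad F(x)=S_{(1,\ldots,1)}(x),\qquad B=S_{(1,1)},
\]
and let $A(x)$ be the unweighted arithmetic mean of $x$. We also put
\[
D=e^\delta,\qquad\beta=\frac1{1+D}\in\Bigl(\frac13,\frac12\Bigr],\qquad b=e^{-9\eta}.
\]

\begin{lemma}[Replication]\label{lem:rep}
Each of the following changes the combined rating by at most $\eps$:
\begin{enumerate}[label=(\alph*)]
\item merging groups of equally rated coordinates, with their weights added, and reordering the result;
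\item listing the whole profile $k$ times.
\end{enumerate}
Hence $|C_{k\lambda}-C_\lambda|\le2\eps$ for every positive integer $k$. Two profiles with integer weights that give each rating the same share have combined ratings within $4\eps$.
\end{lemma}

\begin{proof}
For (a), apply \eqref{eq:rec} with blocks of constant rating. For (b), take the $k$ copies as blocks, so that the outer profile is constant. Listing $k$ times and then merging turns $\lambda$ into $k\lambda$. For the last claim, list each profile until the total weights agree, then merge all equal ratings and sort. The two results coincide.
\end{proof}

\begin{lemma}[The binary rule]\label{lem:bin}
Lowering one argument of $B$ by $s\ge0$ and raising the other by at least $Ds$ does not decrease $B$. Moreover,
\[
B(x,y)=\alpha x+(1-\alpha)y\quad\text{for some }\alpha=\alpha(x,y)\in[\beta,1-\beta].
\]
In particular, $B(x,y)=e^{\pm\delta}(x+y)/2$.
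\end{lemma}

\begin{proof}
Assumption~\ref{a:marg} says that $B_x/B_y\in[1/D,D]$. Differentiating along the segment gives the first claim. If $x>y$, apply it to the move from $(x,y)$ to the diagonal point with entries $(1-\beta)x+\beta y$, and to the move from the diagonal point with entries $\beta x+(1-\beta)y$ to $(x,y)$. Normalization gives the bounds on $\alpha$. The case $x<y$ is symmetric. Finally, $1/D\le2\beta$ and $2(1-\beta)\le D$.
\end{proof}

\begin{lemma}[Dyadic profiles]\label{lem:dyadic}
If $x$ has $2^k$ entries, then $F(x)=e^{\pm k(2\eps+\delta)}A(x)$.
\end{lemma}

\begin{proof}
Index the entries by binary strings of length $k$ in lexicographic order. In round $j$, pair the strings that differ only in digit $j$, and replace both entries of each pair by their value under $B$. Grouping by pairs turns the old and the new vector into the same profile with weights $2$. So a round changes $\ln F$ by at most $2\eps$. By Lemma~\ref{lem:bin} it changes $\ln A$ by at most $\delta$. After round $j$ the entries do not depend on the first $j$ digits. After $k$ rounds the vector is constant, and then $F=A$.
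\end{proof}

The next lemma takes the place of continuity in the ratings. Its bound does not depend on $n$.

\begin{lemma}[Approximate continuity]\label{lem:cont}
Let $\eta>0$ and $c\ge1$. If $x_i=e^{\pm c\eta}y_i$ for all $i$, then $F(x)=e^{O(c\eta)}F(y)$.
\end{lemma}

\begin{proof}
For $y,z\in(0,\infty)^n$, let $B(y,z)$ be the vector with entries $B(y_i,z_i)$. Group the concatenation of $y$ and $z$ once into the pairs $\{i,n+i\}$ and once into its two halves. With Lemma~\ref{lem:rep} this gives $F(B(y,z))=e^{\pm6\eps}B(F(y),F(z))$. Hence
\begin{equation}\label{eq:medial}
F(B(y,z))\ge\frac b2\bigl(F(y)+F(z)\bigr).
\end{equation}
Choose $k\ge1$ with $\eta/2<2^{-k}\le\eta$. Then $k\delta<k2^{1-k}\le1$, so $\beta^k\ge(2D)^{-k}>\eta/6$.

Suppose first that $|x_i/y_i-1|\le\eta/6$ for all $i$. We construct positive vectors $z^0=x,z^1,\ldots,z^k$ with
\[
B(y,z^{j+1})=z^j,\qquad|z^j_i/y_i-1|<\beta^{k-j}.
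\]
By continuity and Lemma~\ref{lem:bin}, $B(y_i,\cdot)$ takes every value above $(1-\beta)y_i$. So $z^{j+1}$ exists when $j<k$. The same lemma gives $|z^{j+1}_i-y_i|\le|z^j_i-y_i|/\beta$, which continues the induction. Apply \eqref{eq:medial} $k$ times and discard the positive term containing $F(z^k)$:
\[
\frac{F(x)}{F(y)}\ge\sum_{j=1}^k2^{-j}b^j\ge(1-2^{-k})b^2\ge(1-\eta)b^2\ge e^{-20\eta}.
\]
The second inequality is Jensen's, since the mean of $j$ under weights proportional to $2^{-j}$ is at most $2$.

In general, join $\ln y$ to $\ln x$ by $\lceil12c\rceil$ equal steps, apply this bound to each step, and then exchange $x$ and $y$.
\end{proof}

\section{Characterization}\label{sec:char}

\begin{theorem}[Stable Elo characterization]\label{thm:main}
There is an absolute constant $\kappa$ with the following property. Suppose Assumptions~\ref{a:norm}--\ref{a:marg} hold with $2\eps+\delta<\Delta$, and put
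\[
\eta=\eps+\delta,\qquad\theta=\frac{2\eps+\delta}{\Delta}.
\]
Then there is a bijection $v:\R\to\R$, with all difference quotients in $[1-\theta,1+\theta]$, such that for every $n\ge1$, $\lambda\in(0,\infty)^n$, and $R\in\R^n$:
\begin{enumerate}[label=(\roman*)]
\item $\bigl|C_\lambda(R)-v\bigl(L_\lambda(v^{-1}(R))\bigr)\bigr|\le\kappa\eta$;
\item $L^{1/(1+\theta)}_\lambda(R)-\kappa\eta\le C_\lambda(R)\le L^{1/(1-\theta)}_\lambda(R)+\kappa\eta$;
\item $|C_\lambda(R)-L_\lambda(R)|\le\theta\bigl(\max_iR_i-L_\lambda(R)\bigr)+\kappa\eta\le\theta\Delta\log_2(1/w_{\min})+\kappa\eta$.
\end{enumerate}
\end{theorem}

The rule $v\circ L_\lambda\circ v^{-1}$ in (i) is normalized and recursive. So $C$ is uniformly close to a rule for which grouping does not matter at all.

\begin{proof}
Assume $\eta>0$ until Step 6.

\step{Step 1: a reference scale.}
Fix a large number $\ell$, and set
\[
X=e^{2\ell},\qquad\tau=e^{-4\ell/(1-\theta)},\qquad J=\lceil\log_2(1/\tau)\rceil+1,\qquad z=\eta\tau X(b/2)^J.
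\]
For a rational $t=j/N\in[0,1]$ in lowest terms, let $f(t)$ be the value of $F$ on the list of $j$ copies of $X$ followed by $N-j$ copies of $z$. Thus $f(0)=z$ and $f(1)=X$. All arguments of $f$ below are rational. We claim that
\begin{equation}\label{eq:ref}
F\bigl(f(t_1),\ldots,f(t_n)\bigr)=e^{\pm9\eps}f\Bigl(\frac{t_1+\cdots+t_n}n\Bigr).
\end{equation}
Let $N_i$ be the denominator of $t_i$ and let $N$ be a common multiple of the $N_i$. Concatenate $N/N_i$ copies of the $i$th list, for every $i$. The share of $X$ in the long list is the mean of the $t_i$. By Lemma~\ref{lem:rep}, its value is within a factor $e^{4\eps}$ of the value of $f$ at that mean. Grouping it into the short lists costs a factor $e^\eps$. The result has integer weights and the same shares as $(f(t_1),\ldots,f(t_n))$, so a second use of Lemma~\ref{lem:rep} proves \eqref{eq:ref}.

For $n=2$, Lemma~\ref{lem:bin} turns \eqref{eq:ref} into
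\begin{equation}\label{eq:jensen}
\frac{f(s)+f(t)}2=e^{\pm9\eta}f\Bigl(\frac{s+t}2\Bigr).
\end{equation}

\step{Step 2: growth of the reference scale.}
Let $a\in[0,1]$ be rational with a binary expansion $a=\sum_{j\ge1}d_j2^{-j}$, and put $a'=2a-d_1$. Since $at$ is the midpoint of $d_1t$ and $a't$, \eqref{eq:jensen} gives $f(at)\ge(b/2)(d_1f(t)+f(a't))$. Iterating and using $f>0$,
\begin{equation}\label{eq:digits}
f(at)\ge f(t)\sum_{j\ge1}d_j(b/2)^j\ge(a-18\eta)f(t).
\end{equation}
The last step uses $1-b^j\le9\eta j$ and $\sum_jj2^{-j}=2$. Every number in $[\tau,1]$ has a nonzero digit among its first $J$. The first inequality in \eqref{eq:digits}, with base point $1$, shows that $f\ge X(b/2)^J$ on $[\tau,1]$. Hence
\begin{equation}\label{eq:z}
z\le\eta\tau f(t)\qquad(\tau\le t\le1).
\end{equation}

For $t\in[\tau,1]$, two applications of \eqref{eq:jensen} give
\[
f(at)+f((1-a)t)\le b^{-2}\bigl(f(t)+z\bigr)=(1+O(\eta))f(t).
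\]
Together with \eqref{eq:digits} for $a$ and $1-a$, this yields
\begin{equation}\label{eq:linear}
f(at)/f(t)=a+O(\eta)\qquad(0\le a\le1,\ \tau\le t\le1).
\end{equation}
If $a\ge1/2$, we may take $d_1=1$, so the ratio is at least $b/2\ge2^{-10}$. We can therefore take logarithms. With $H(t)=\ln(f(t)/t)$,
\begin{equation}\label{eq:local}
|H(at)-H(t)|=O(\eta)\qquad(1/2\le a\le1,\ \tau\le t\le1).
\end{equation}

Next suppose $2^{-k}t\ge\tau$. Apply \eqref{eq:ref} to the $2^k$ numbers $t,0,\ldots,0$, and then use Lemma~\ref{lem:dyadic}:
\[
f(2^{-k}t)=e^{\pm(9\eps+k(2\eps+\delta))}\bigl(2^{-k}f(t)+(1-2^{-k})z\bigr).
\]
By \eqref{eq:z}, $z\le\eta2^{-k}f(t)$. Hence $|H(2^{-k}t)-H(t)|\le\theta k\ln2+10\eta$. Any $s\in[\tau,t]$ can be written as $2^{-k}at$ with $k\ge0$ and $a\in(1/2,1]$. We conclude that
\begin{equation}\label{eq:key}
|H(s)-H(t)|\le\theta\,|\ln s-\ln t|+O(\eta)\qquad(s,t\in[\tau,1]).
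\end{equation}

\step{Step 3: integer weights.}
Following \citet{McShane1934}, define
\[
v_\ell(\sigma)=\sigma+\inf\bigl\{H(t)+\theta|\sigma-\ln t|:\ t\in[\tau,1]\cap\mathbb Q\bigr\},\qquad\sigma\in\R.
\]
The infimum is finite and $\theta$-Lipschitz in $\sigma$, so $v_\ell$ has difference quotients in $[1-\theta,1+\theta]$. By \eqref{eq:key},
\[
v_\ell(\ln t)=\ln f(t)+O(\eta)\qquad(t\in[\tau,1]\cap\mathbb Q).
\]
For large $\ell$ we have $\ell\le v_\ell(0)\le3\ell$, and hence $v_\ell(\ln\tau)\le v_\ell(0)-4\ell\le-\ell$.

Let $R\in[-\ell,\ell]^n$. Then $v_\ell^{-1}(R_i)\in[\ln\tau,0]$. Choose rationals $t_i\in[\tau,1]$ with $|\ln t_i-v_\ell^{-1}(R_i)|\le\eta$, and let $\bar t$ be their mean. Then $\ln f(t_i)=R_i+O(\eta)$, and $\ln\bar t$ is within $\eta$ of $L_\one(v_\ell^{-1}(R))$. Lemma~\ref{lem:cont} and \eqref{eq:ref} give
\[
C_\one(R)=\ln f(\bar t\,)+O(\eta)=v_\ell\bigl(L_\one(v_\ell^{-1}(R))\bigr)+O(\eta).
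\]
Translating the argument of $v_\ell$ leaves the right side unchanged, so we may arrange that $v_\ell(0)=0$. By the Arzel\`a--Ascoli theorem, $v_\ell$ converges locally uniformly along a sequence $\ell\to\infty$. The limit $v$ has the same bounds on its difference quotients. Because $1-\theta>0$, it is a bijection and the inverses converge too. This proves (i) for unit weights. Lemma~\ref{lem:rep}(a) extends it to integer weights.

\step{Step 4: arbitrary positive weights.}
Let $u(x)=\exp v^{-1}(\ln x)$, an increasing homeomorphism of $(0,\infty)$, and put $Q_\lambda(x)=u^{-1}(\sum_iw_iu(x_i))$. Statement (i) says that $S_\lambda=e^{O(\eta)}Q_\lambda$. We know this for integer weights.

Fix any $\lambda$ and $x$, and let $N$ be a large integer. To the profile with weights $N\lambda$ and strengths $x$, add one coordinate of strength $S_{N\lambda}(x)$. Give it a weight in $(1,2]$ that makes the total weight $W$ an integer. Call the new weights $\mu$ and the new strengths $y$. Grouping the first $n$ coordinates produces a constant profile. Hence, by Lemma~\ref{lem:rep},
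\begin{equation}\label{eq:pad}
S_\mu(y)=e^{\pm\eps}S_{N\lambda}(x)=e^{\pm3\eps}S_\lambda(x).
\end{equation}
Also, $y$ stays in a compact subset of $(0,\infty)^{n+1}$ as $N\to\infty$.

For the lower bound, split each weight $\mu_i$ into the positive integer $\mu_i^-=\lceil\mu_i\rceil-1$ and a remainder in $(0,1]$. Group all remainders into one block, whose total weight is an integer. These two operations cost a factor $e^{2\eps}$ and produce a profile with integer weights. We know nothing about the strength of the new block, but its contribution to $Q$ is positive. Thus
\[
S_\mu(y)\ge e^{-O(\eta)}u^{-1}\Bigl(\frac1W\sum_i\mu_i^-u(y_i)\Bigr).
\]
Letting $N\to\infty$ and using \eqref{eq:pad} gives $S_\lambda(x)\ge e^{-O(\eta)}Q_\lambda(x)$.

For the upper bound, start from the integer weights $\mu_i^+=\lfloor\mu_i\rfloor+1$, whose total is $W^+\le W+n+1$. Split each $\mu_i^+$ into $\mu_i$ and a positive remainder. Group the parts $\mu_i$ into one block and the remainders into another. The block weights $W$ and $W^+-W$ are integers, and the first block has strength $S_\mu(y)$. Discarding the contribution of the second block,
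\[
Q_{\mu^+}(y)\ge e^{-O(\eta)}u^{-1}\Bigl(\frac W{W^+}\,u\bigl(e^{-3\eps}S_\lambda(x)\bigr)\Bigr).
\]
Letting $N\to\infty$ gives $Q_\lambda(x)\ge e^{-O(\eta)}S_\lambda(x)$. This proves (i).

\step{Step 5: comparison with power means.}
Put
\[
\sigma=L_\lambda(v^{-1}(R)),\qquad t_i=e^{v^{-1}(R_i)-\sigma},\qquad y_i=e^{R_i-v(\sigma)},\qquad\gamma=\frac{1+\theta}{1-\theta}.
\]
Then $\sum_iw_it_i=1$, and $y_i$ lies between $t_i^{1-\theta}$ and $t_i^{1+\theta}$. Therefore
\begin{align*}
y_i^{1/(1+\theta)}&\le\max\{t_i,t_i^{1/\gamma}\}\le t_i+1-1/\gamma,\\
y_i^{1/(1-\theta)}&\ge\min\{t_i,t_i^\gamma\}\ge e^{1-\gamma}\bigl(\gamma t_i-(\gamma-1)/e\bigr).
\end{align*}
The last expression is the tangent to $t^\gamma$ at $t=1/e$. It also lies below $t$, since its slope is at most one and its intercept is nonpositive. The weighted averages of the two right sides are at most $e^{1-1/\gamma}$ and at least $e^{1-\gamma}$, respectively. Taking logarithms,
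\[
L_\lambda^{1/(1+\theta)}(R)-2\theta\le v(\sigma)\le L_\lambda^{1/(1-\theta)}(R)+2\theta.
\]
Since $\theta=O(\eta)$, (ii) follows from (i). Then (iii) follows from \eqref{eq:power}.

\step{Step 6: zero tolerances.}
If $\eta=0$, the assumptions hold for every $\eps>0$. Letting $\eps\downarrow0$ in (iii) gives $C=L$, and we take $v$ to be the identity.
\end{proof}

Since $L$ itself satisfies the exact axioms, we obtain Theorem~1 of \citet{Seven2026} with regularity assumed only of $C_{(1,1)}$.

\begin{corollary}[Exact characterization]\label{cor:exact}
A rule satisfies Assumptions~\ref{a:norm}--\ref{a:marg} with $\eps=\delta=0$ if and only if it equals $L$.
\end{corollary}

\section{Properties}\label{sec:prop}

The two tolerances do not act in the same way. A marginal error alone does not accumulate, but it can do so in the presence of a recursion error, however small. The next theorem bounds this interaction.

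\begin{theorem}[Interaction of the tolerances]\label{thm:two}
There is an absolute constant $\kappa'$ such that, under the hypotheses of Theorem~\ref{thm:main}, all its conclusions hold with $\kappa'$ in place of $\kappa$ and with
\[
\theta^*=\frac1\Delta\min\Bigl\{2\eps+\delta,\ \frac{\kappa'(\eps+\delta)}{\log_2(2+\delta/\eps)}\Bigr\}
\]
in place of $\theta$. For $\eps=0$ this means $\theta^*=0$.
\end{theorem}

\begin{proof}
Assume $\eta>0$ and keep the notation of Steps 1 and 2 above. It suffices to prove \eqref{eq:key} with $\theta^*$, because Steps 3--5 then apply with $\theta^*\le\theta$.

\step{Step 1: increments on a grid.}
Fix a rational $t\in[\tau,1]$, and put
\[
g(a)=\frac{f(at)}{f(t)},\qquad G(a,a')=\frac{B(f(at),f(a't))}{f(t)}.
\]
By \eqref{eq:linear}, $g=O(1)$. So \eqref{eq:ref} gives an absolute constant $c\ge1$ with
\begin{equation}\label{eq:mid}
\bigl|G(a,a')-g\bigl((a+a')/2\bigr)\bigr|\le c\eps .
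\end{equation}
For $U=[a,a']$ write $g(U)=g(a')-g(a)$. By \eqref{eq:z}, $g([0,1])\ge1-\eta>1/4$. If $g(U)\ge0$ and $U'$ is either half of $U$, then Lemma~\ref{lem:bin} and \eqref{eq:mid} give $g(U')\ge\beta g(U)-c\eps$.

Let $m\ge1$ satisfy $\beta^m>16c\eps$. By induction on $j\le m$, every dyadic interval $U$ of length $2^{-j}$ has
\begin{equation}\label{eq:incr}
g(U)\ge\beta^j/4-2c\eps>2c\eps .
\end{equation}
Put $\rho=2^{1-m}$. We claim that, for intervals $U,V\subseteq[0,1]$ with endpoints in $\rho\mathbb Z$,
\begin{equation}\label{eq:compare}
|U|>|V|\quad\Longrightarrow\quad g(V)<Dg(U).
\end{equation}
Write $U=[a,a']$ and $V=[d,d']$. The midpoints $(a'+d)/2>(a+d')/2$ lie in $2^{-m}\mathbb Z$. Hence \eqref{eq:mid} and \eqref{eq:incr} give $G(a',d)>G(a,d')$. If $g(V)\ge Dg(U)$, the first claim of Lemma~\ref{lem:bin} would give the opposite weak inequality. This proves \eqref{eq:compare}.

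\step{Step 2: many halvings at the cost of one.}
Choose $j_0$ with $\eta/8<2^{-j_0}\le\eta/4$. Then $j_0\delta\le4$, so $\beta^{j_0}>e^{-4}\eta/8$. Call an integer $k\ge1$ \emph{admissible} if
\[
3^k\eps\le\frac{e^{-4}\eta}{128c}.
\]
For such $k$, the number $m=k+j_0$ satisfies $\beta^m>16c\eps$. With $N=2^k$ we have $N\rho\le\eta/2$.

Suppose $t/N\ge\tau$. Use \eqref{eq:compare} to compare each interval $[(i-1)/N,i/N]$ with $[0,1/N+\rho]$ and with $[0,1/N-\rho]$. Summing over $i$ gives
\[
1-g(0)\le ND\,g(1/N+\rho),\qquad N\bigl(g(1/N-\rho)-g(0)\bigr)\le D.
\]
By \eqref{eq:z}, $Ng(0)\le\eta$. By \eqref{eq:local}, $g(1/N\pm\rho)=e^{O(\eta)}g(1/N)$. Hence $Ng(1/N)=e^{O(\eta)}$, that is,
\begin{equation}\label{eq:many}
|H(2^{-k}t)-H(t)|=O(\eta)\qquad(k\text{ admissible},\ 2^{-k}t\ge\tau).
\end{equation}

\step{Step 3: conclusion.}
If $\eps=0$, every $k$ is admissible, and \eqref{eq:many} and \eqref{eq:local} give \eqref{eq:key} with coefficient zero. If no $k$ is admissible, then $\delta/\eps=O(1)$, and $\theta^*=\theta$ once $\kappa'$ is large enough. Otherwise let $K$ be the largest admissible integer, so that $\log_2(2+\delta/\eps)=O(K)$. A sequence of $k$ halvings splits into at most $k/K+1$ admissible groups. By \eqref{eq:many} and \eqref{eq:local},
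\[
|H(s)-H(t)|\le O(\eta/K)\,|\ln s-\ln t|+O(\eta).
\]
Together with the original form of \eqref{eq:key}, this is the required estimate.
\end{proof}

\section{Comparisons}\label{sec:comp}

For $p\ne1$, the rule $L^p$ violates Assumption~\ref{a:marg} for every finite $\delta$. A bounded modification of it can nevertheless satisfy all three assumptions. This is what limits Theorems~\ref{thm:main} and~\ref{thm:two}.

\begin{theorem}[Extremal rules]\label{thm:sharp}
In each of the following cases there is a rule $C$ that satisfies Assumptions~\ref{a:norm}--\ref{a:marg} and has the stated properties.
\begin{enumerate}[label=(\alph*)]
\item Let $\delta=0$ and $0<\eps<\Delta/2$, and let $p$ be either of the numbers $1/(1\pm2\eps/\Delta)$. Then $C$ is regular and $|C-L^p|\le2\eps$.
\item Let $\delta=0$ and $\eps=\Delta/2$. Then $C$ is jointly continuous, nondecreasing in the ratings, and $|C-L^\infty|\le\Delta$.
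\item Let $0<\eps\le\delta<\Delta$ and $p=1+\delta/\bigl(\Delta\log_2(8\delta/\eps)\bigr)$. Then $C$ is regular and $|C-L^p|\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $M=L^p$. For $n=2$ put $d(\lambda)=\max_i|\lambda_i-1|$, and call $\lambda$ \emph{special} if $n=2$ and $d(\lambda)<1/4$. A special vector has entries below $5/4$ and total above $3/2$. Hence, in the two-stage expression in \eqref{eq:rec}, special weights cannot occur both in the outer aggregation and inside a block.

Every rule below is the identity for $n=1$. For $n=2$ it is unchanged when the two coordinates are exchanged together with their weights. So \eqref{eq:rec} is exact for $n\le2$ and needs checking only for $n\ge3$.

\step{Step 1: the rule in (a) for $p>1$.}
By \eqref{eq:power},
\begin{equation}\label{eq:LM}
L\le M\le L+2\eps\log_2(1/w_{\min}).
\end{equation}
Choose a continuous nondecreasing function $\psi$ that equals $0$ on $(0,5/4]$ and $\eps$ on $[3/2,\infty)$. Define
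\[
T_\lambda(R)=M_\lambda\bigl(R_1+\psi(\lambda_1),\ldots,R_n+\psi(\lambda_n)\bigr)-\psi(\bar\lambda).
\]
The rule $T$ is recursive, because the shift subtracted from a block is added back in the outer aggregation. It is nondecreasing and commutes with translations. Moreover $M-\eps\le T\le M$, and $T=M-\eps$ at special weights.

For $n=2$, set
\[
C=(1-s)L+sM,\qquad s=\min\{1,4d(\lambda)\}.
\]
Then $C_{(1,1)}=L_{(1,1)}$, and $C=M\ge T$ at weights that are not special. At special weights $w_{\min}\ge(1-d)/2$, so \eqref{eq:LM} gives
\[
M-C\le2\eps(1-4d)\log_2\frac2{1-d}\le2\eps(1-4d)(1+2d)\le2\eps .
\]
Thus $C\ge T-\eps$ at special weights.

For $n\ge3$ we use a smoothed maximum of $T$ and $L$:
\[
\sigma(\lambda)=\inf_R\bigl(M_\lambda(R)-\min\{T_\lambda(R),L_\lambda(R)\}\bigr),\qquad
C=\frac12\int_{-1}^1\max\{T+\sigma t,L\}\,dt.
\]
Evaluating at constant profiles shows that $0\le\sigma\le\eps$. The integral is nondecreasing in $T$ and $L$, is at least $\max\{T,L\}$, and equals this maximum when $|T-L|\ge\sigma$. When $|T-L|<\sigma$ it is therefore at most $\min\{T,L\}+\sigma$. Hence
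\begin{equation}\label{eq:window}
\max\{T,L\}\le C\le\min\bigl\{M,\max\{T,L+\eps\}\bigr\}\qquad(n\ge3).
\end{equation}

\step{Step 2: the axioms.}
In every dimension $L\le C\le M$, which gives normalization, and $C\ge T-\eps\ge M-2\eps$. Assumption~\ref{a:marg} holds with $\delta=0$.

Let $n\ge3$ and let $Z$ be the two-stage value in \eqref{eq:rec}. Since $L$ and $M$ are recursive and nondecreasing, $L\le Z\le M$. The inequality $C\ge T$ can fail only at special weights, only by $\eps$, and only in one of the two stages. So $Z\ge T-\eps$. By \eqref{eq:window},
\[
Z-C\le M-T\le\eps,\qquad
C-Z\le\max\{T,L+\eps\}-\max\{T-\eps,L\}=\eps .
\]

\step{Step 3: regularity.}
This is clear for $n\le2$. For $n\ge3$, the expression defining $\sigma$ is invariant under translations, so we may restrict $e^R$ to the unit simplex. There it extends to a jointly continuous function of $\lambda$ and a point of the closed simplex. Hence the infimum is attained, and $\sigma$ and $C$ are continuous.

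If $\sigma(\lambda)>0$, the integral is a continuously differentiable function of $(T,L)$ whose partial derivatives are nonnegative and sum to one. Thus $C_\lambda$ is continuously differentiable with positive partial derivatives. If $\sigma(\lambda)=0$, then $M=L=T$ at some point of the closed simplex. The first equality forces equal strengths. The second then forces $\psi(\lambda_i)=\psi(\bar\lambda)$ for all $i$. So $T_\lambda=M_\lambda$ identically, and $C_\lambda=M_\lambda$.

\step{Step 4: the case $p<1$, and part (b).}
For $p<1$, \eqref{eq:power} gives $M\le L\le M+2\eps\log_2(1/w_{\min})$. Replace $\psi$ by $-\psi$, so that $M\le T\le M+\eps$. Keep the formula for $n=2$. For $n\ge3$, use $\sigma=\inf_R(\max\{T,L\}-M)$ and replace the maximum in the integral by a minimum. Now \eqref{eq:window} becomes
\[
\max\bigl\{M,\min\{T,L-\eps\}\bigr\}\le C\le\min\{T,L\},
\]
and $M\le Z\le\min\{L,T+\eps\}$. These give $|C-Z|\le\eps$. The other verifications are the same with the inequalities reversed.

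For (b), take $M=L^\infty$, which satisfies \eqref{eq:LM} when $2\eps=\Delta$. Repeat Steps 1 and 2 with $C=\max\{T,L\}$ for $n\ge3$.

\step{Step 5: part (c).}
Put $\xi=\eps/(8\delta)\le1/8$, so that $p-1=\delta/\ln(1/\xi)<1/3$. On the strength scale let
\[
P(x,y)=\Bigl(\frac{x^p+y^p}2\Bigr)^{1/p},\qquad
\tilde B(x,y)=P\bigl((1-\xi)x+\xi y,\ \xi x+(1-\xi)y\bigr).
\]
This is smooth and symmetric, with $\tilde B(x,x)=x$. The two arguments $x',y'$ of $P$ have ratio in $[\xi,1/\xi]$. Hence
\[
\frac{\tilde B_x}{\tilde B_y}
=\frac{(1-\xi)(x')^{p-1}+\xi(y')^{p-1}}{\xi(x')^{p-1}+(1-\xi)(y')^{p-1}}
\in[\xi^{p-1},\xi^{1-p}]=[e^{-\delta},e^\delta].
\]
To compare $\tilde B$ with $P$, take $(x,y)=(t,1-t)$ with $t\le1/2$, as homogeneity and symmetry allow. Passing to $(x',y')$ moves $t$ toward $1/2$ by at most $\xi$. On $(0,1/2]$,
\[
\Bigl|\frac d{dt}\ln P(t,1-t)\Bigr|=\frac{(1-t)^{p-1}-t^{p-1}}{t^p+(1-t)^p}\le2(p-1)\ln\frac1t .
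\]
The bound is decreasing in $t$, so
\[
|\ln\tilde B-\ln P|\le2(p-1)\,\xi\bigl(1+\ln(1/\xi)\bigr)\le4\delta\xi=\eps/2.
\]

Choose $d_0\in(0,1/4)$ so small that $|M_\lambda-M_{(1,1)}|\le\eps/2$ on $\R^2$ whenever $d(\lambda)\le d_0$. Set $C=M$ for $n\ne2$. For $n=2$ set
\[
C_\lambda(R)=sM_\lambda(R)+(1-s)\ln\tilde B(e^{R_1},e^{R_2}),\qquad s=\min\{1,d(\lambda)/d_0\}.
\]
This rule is regular and satisfies Assumptions~\ref{a:norm} and~\ref{a:marg}. It differs from $M$ by at most $\eps$, and only at special weights. For $n\ge3$ the direct value is $M$ and only one of the two stages is perturbed, so \eqref{eq:rec} holds.
\end{proof}

Recall that the last bound in \eqref{eq:power} is approached for every $\lambda$. Theorem~\ref{thm:sharp} therefore has the following consequences.

\begin{corollary}[Optimality]\label{cor:opt}
Consider rules satisfying Assumptions~\ref{a:norm}--\ref{a:marg}.
\begin{enumerate}[label=(\roman*)]
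\item Let $\delta=0$ and $0<\eps<\Delta/2$. For every $\lambda$,
\[
\sup_C\sup_R|C_\lambda(R)-L_\lambda(R)|=2\eps\log_2(1/w_{\min})+O(\eps).
\]
Neither exponent in Theorem~\ref{thm:main}(ii) can be moved toward $1$, whatever additive constant is allowed.
\item Let $\delta=0$ and $\eps\ge\Delta/2$. Some rule is at unbounded distance from $v\circ L\circ v^{-1}$ for every increasing bijection $v:\R\to\R$.
\item Let $\eps>0$ and $2\eps+\delta<\Delta$. The least $\Lambda$ for which every rule satisfies a bound $|C_\lambda-L_\lambda|\le\Lambda\log_2(1/w_{\min})+\mathrm{const}$ is within absolute constant factors of $(\eps+\delta)/\log_2(2+\delta/\eps)$.
\end{enumerate}
Statements (i) and (iii) remain true if only regular rules are admitted.
\end{corollary}

\begin{proof}
For (i), combine Theorem~\ref{thm:main}(iii) with Theorem~\ref{thm:sharp}(a), and note that $L^p-L^{p'}$ is unbounded above when $p>p'$. For (ii), use Theorem~\ref{thm:sharp}(b) at $R=(0,r)$ with $r>0$, and let $w_2\to0$. The recalibrated formula tends to $0$, while $C\ge r-\Delta$. In (iii), the upper bound is Theorem~\ref{thm:two}. The lower bound follows from Theorem~\ref{thm:sharp}(a) if $\delta<\eps$. If $\delta\ge\eps$, it follows from Theorem~\ref{thm:sharp}(c), where $\Delta(1-1/p)\ge3\delta/(4\log_2(8\delta/\eps))$.
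\end{proof}

\begin{remark}[Scale-invariant rules]
Suppose in addition that $C_{k\lambda}=C_\lambda$ for all positive integers $k$. Splitting a profile into halves and using induction proves Lemma~\ref{lem:dyadic} with $\eps+\delta$ in place of $2\eps+\delta$. The proof of Theorem~\ref{thm:main} then works for $\eps+\delta<\Delta$ with $\theta=(\eps+\delta)/\Delta$. For $\delta=0$ this value is attained by $C=\max\{L,L^p-\eps\}$ with $1-1/p=\eps/\Delta$. Indeed, $C_{(1,1)}=L_{(1,1)}$ by \eqref{eq:power}, and every two-stage value lies between $\max\{L,L^p-2\eps\}$ and $L^p$.
\end{remark}

\section{Application: three chess formats}\label{sec:app}

For equally weighted classical, rapid, and blitz ratings, a short argument gives explicit constants. It uses Cauchy's device of adjoining the mean as an extra coordinate.

\begin{proposition}[Three equal weights]\label{prop:three}
Suppose Assumptions~\ref{a:norm}--\ref{a:marg} hold and $K=q(5\eps+2\delta)<4$. Then for every $R\in\R^3$,
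\[
400\log_{10}\frac3{4K-1}\le C_{(1,1,1)}(R)-L_{(1,1,1)}(R)\le400\log_{10}\frac{3K}{4-K}.
\]
\end{proposition}

\begin{proof}
Let $x=q(R)$ and $m=F(x)$. Grouping the first three entries shows that $F(x_1,x_2,x_3,m)=e^{\pm\eps}m$. By Lemma~\ref{lem:dyadic}, the same quantity is $e^{\pm(4\eps+2\delta)}(3A(x)+m)/4$. So $4m/(3A(x)+m)\in[1/K,K]$. Solving for $m/A(x)$ gives the claim.
\end{proof}

Suppose the marginal condition is exact and regrouping may change a rating by one point. Then every admissible rule is within $6.7$ points of $L$ on all three-format profiles with unit weights. For the profile $(2840,2832,2869)$ considered by \citet{Seven2026}, where $L=2847.74$, the combined rating must lie between $2841$ and $2855$. The Elo expected score has slope at most $\ln10/1600$ in the rating difference. The predicted score between any two players therefore changes by less than $0.02$.

\appendix

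\section{The role of exact normalization}\label{app:norm}

One might hope to give Assumption~\ref{a:norm} a tolerance as well. Without a further assumption on the rule, this is impossible.

\begin{proposition}[Approximate normalization does not suffice]
For every $\nu>0$ there is a rule with $|C_\lambda(r\one)-r|\le\nu$ for all $\lambda$ and $r$ that satisfies Assumptions~\ref{a:rec} and~\ref{a:marg} with $\eps=2\nu$ and $\delta=0$, and for which $C_{(3,3)}(0,r)=0$ for every $r$.
\end{proposition}

\begin{proof}
Call coordinate $i$ \emph{dominant} if $\lambda_i>2$ and $R_i=0$. Define
\[
C_\lambda(R)=
\begin{cases}
0,&\text{some coordinate is dominant},\\
\nu,&\text{none is dominant, }\bar\lambda>2,\text{ and }L_\lambda(R)=0,\\
L_\lambda(R),&\text{otherwise}.
\end{cases}
\]
Normalization holds within $\nu$, and $C_{(1,1)}=L_{(1,1)}$. If a profile has a dominant coordinate, the block containing it is dominant in the outer aggregation, so both values in \eqref{eq:rec} are zero. If it has none, every block of weight above $2$ receives a nonzero rating, so no block is dominant. Both values then lie in $[L_\lambda(R),L_\lambda(R)+2\nu]$.
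\end{proof}

\end{document}
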